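# One Exponent Is Free, a Second Costs √log K: Minimax Single-Round Draft Trees under Bounded Miscalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-first allocation of a speculative draft tree remains optimal when all acceptance probabilities are raised to one common power, but can fail when retrieval sources need different powers. We determine how much of this failure any allocator can repair, measured by the worst-case factor lost in expected tokens from one verification pass with $K$ nodes. Suppose two sources are each exact up to an unknown exponent, and the exponents differ by at most a fixed factor $R>1$. Best-first allocation with fixed exponents loses $\Omega(K^{1-1/R})$, whereas the best randomized allocator loses
$$(1+o(1))\,\operatorname{arccosh}(R)\sqrt{\frac{\ln K}{2\pi}}\qquad(K\to\infty).$$
With no bound on $R$, it loses $\Theta(K/\log K)$. More generally, consider a fixed $k$-parameter calibration family that satisfies smoothness and nondegeneracy conditions and admits branching and edges of probability one. If its parameters are known to within $\delta\le1$, the minimax loss is $\Theta((1+\delta\ln K)^{k/2})$. A deterministic allocator attains this order even under an additional unknown common power. For a fixed number $S\ge2$ of sources with exponents in $[1,2]$, it follows that $\Theta(\log^2K)$ independent, nonadaptive labels per source are necessary and sufficient for a constant loss.

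## 1 Introduction

Speculative decoding verifies several drafted tokens in one pass of the target model (Leviathan et al., 2023). Drafter-free proposers retrieve these tokens from several sources, typically the request's own text and a datastore, and must choose $K$ of them to form a tree (Marzollo et al., 2026). Given the conditional acceptance probabilities, best-first expansion makes the optimal choice (Chen et al., 2024).

Anonymous (2026) showed that best-first allocation is invariant precisely to power maps of the edge scores. Their Corollary 2 concludes that fused sources give optimal trees on every input only if they share one power. That corollary does not quantify what happens otherwise, and their regret bound concerns best-first allocation alone. This leaves a question: *if scores are correct up to a few unknown parameters, how good can the draft tree be?*

**Two sources.** Take two sources, each of which would allocate perfectly alone. Only the ratio of their exponents is unknown. If this ratio is bounded, committing to a guess loses a power of $K$, while hedging over guesses loses $\Theta(\sqrt{\log K})$. No allocator does better, and we find the leading constant.

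**Counting parameters.** In smooth, sufficiently rich families, each further unknown parameter multiplies the loss by $\sqrt{\log K}$, and a common power adds nothing to the order. This is a quantitative form of the power-map characterization that applies to all allocators.

**Contributions.** All bounds concern one round and the worst candidate tree.

- **A sharp constant.** We determine the asymptotic minimax loss for two sources with a bounded exponent ratio, and its order for an unbounded ratio (Section 2.2).
- **A dimension law.** We prove matching bounds for smooth, rich families, including source exponents, discounts, and logistic corrections with bounded features (Section 2.3).
- **Supervision.** For exponents in $[1,2]$, we determine the order of the loss for every number of nonadaptive labels (Section 2.4).

## 2 What an unknown calibration costs

### 2.1 Setup

A *candidate tree* is a finite rooted tree whose edges have conditional acceptance probabilities $p_e\in(0,1]$. These are *feasible* if they sum to at most one over the edges leaving each node. An edge with $p_e=1$ is *sure*. A node $u$ has acceptance probability $P(u)=\prod_{e\in\mathrm{path}(u)}p_e$ and *cost* $-\ln P(u)$.

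A *draft tree* $\mathcal T$ is an ancestor-closed set of non-root nodes. Counting the target's own token, one pass yields in expectation
$$V(\mathcal T)=1+\sum_{u\in\mathcal T}P(u)$$
tokens. Let $V_n^\star$ be the maximum over draft trees with at most $n$ nodes. Costs do not decrease along root paths, so the $n$ cheapest nodes, with ties broken toward shallower ones, form a draft tree that attains it. This is the *best-first* tree. Throughout, $K\ge2$, $L=\ln K$, and $V^\star=V_K^\star$.

An *allocator* sees the whole candidate tree and its edge scores, but not the parameters that turn scores into probabilities. It returns a possibly random draft tree with at most $K$ nodes. Its *loss* is the supremum of $V^\star/\mathbb E\,V(\mathcal T)$ over candidate trees and allowed parameters that are feasible for them. The *minimax loss* is the infimum over allocators.

### 2.2 Two sources cost a square root of a logarithm

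Let each edge have a source $s(e)\in\{0,\dots,S-1\}$ and a score $r_e\in(0,1]$, with
$$p_e=r_e^{\,\beta_{s(e)}},\qquad \beta\in(0,\infty)^S,\qquad \max_s\beta_s\le R\min_s\beta_s .$$
The allocator knows $R$ but not $\beta$. Write $\rho_S(K,R)$ for the minimax loss. Power invariance gives $\rho_1=1$.

**Proposition 1** (Committing to exponents)**.** *For $S=2$ and $R>1$, best-first allocation with scores $r_e^{\alpha_{s(e)}}$, for any $\alpha_0,\alpha_1>0$ fixed in advance, has loss at least $K^{1-1/R}/8$.*

**Theorem 1** (Two sources)**.** *For every fixed $R>1$, as $K\to\infty$,*
$$\rho_2(K,R)=(1+o(1))\,\rho_0,\qquad \rho_0:=\operatorname{arccosh}(R)\sqrt{\frac{L}{2\pi}} .$$

The constant comes from a change of coordinates. With $\lambda=\operatorname{arccosh}R$ and $\sigma,\gamma\in[0,\lambda]$, put
$$b(\sigma)=\big(\cosh\sigma,\ \cosh(\lambda-\sigma)\big),\qquad c(\gamma)=\frac{\big(\sinh(\lambda-\gamma),\ \sinh\gamma\big)}{\sinh\lambda}.$$
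Up to positive scaling, $b$ ranges over the allowed exponent vectors and $c$ over the nonzero nonnegative vectors. The addition formulas give
$$b(\sigma)\cdot c(\gamma)=\cosh(\sigma-\gamma).\tag{1}$$
Among paths with per-source costs $L\,c(\gamma)$, the one at $\gamma$ is therefore competitive in a Gaussian window of $\sigma$ with effective width $\sqrt{2\pi/L}$. The interval $[0,\lambda]$ holds $\rho_0$ such windows. The upper bound shows that no other candidate tree is asymptotically harder. All proofs are in Appendix A.

**Proposition 2** (Unrelated scales)**.** *With no bound on the exponent ratio, $\rho_2(K,\infty)=\Theta(K/\log K)$.*

### 2.3 Each further parameter costs the same factor

A *calibration family* is a set of edge types $\phi$, each with a twice continuously differentiable function $\ell_\phi:[-1,1]^k\to[0,\infty)$. The allocator sees the types and knows $\delta\in(0,1]$. The probabilities are
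$$p_e=\exp\big(-t\,\ell_{\phi(e)}(\theta)\big),\qquad \theta\in[-\delta,\delta]^k\text{ and }t>0\text{ unknown}.$$
The family is *smooth* if, for some $A>0$, we have $|\nabla\ell_\phi|\le A\ell_\phi$ and $\|\nabla^2\ell_\phi\|\le A\ell_\phi$ everywhere, for all types. It is *rich* if

1. some type is sure, that is, $\ell_\phi\equiv0$;
2. some type permits branching, that is, $\ell_\phi(0)>\ln2$;
3. the vectors $(\ell_\phi(0),\nabla\ell_\phi(0))$ span $\mathbb R^{k+1}$.

Condition 3 says that no direction of $\theta$ acts to first order as a power map, which would change all costs in the same proportion.

**Theorem 2** (Dimension law)**.** *For a smooth, rich family with $k\ge1$ parameters, the minimax loss is*
$$\Theta\big((1+\delta\ln K)^{k/2}\big),$$
*with constants depending only on the family. The upper bound needs only smoothness and is attained deterministically. The lower bound holds for randomized allocators, on binary candidate trees, with $t=1$ known.*

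**Corollary 1** (Three calibration models)**.**

*(a) For fixed $S\ge2$ and $R>1$, $\rho_S(K,R)=\Theta((\log K)^{(S-1)/2})$.*

*(b) Divide edges into groups $0,\dots,k$. Let $p_e=r_e$ in group $0$, and $p_e=r_e\,d_j^{\,1+\theta_j/2}$ in group $j\ge1$, for fixed $d_j\in(0,1)$ and unknown $\theta\in[-1,1]^k$. The minimax loss is $\Theta((\log K)^{k/2})$.*

*(c) The same order holds for $p_e=1/(1+e^{-o_e-\theta\cdot x_e})$, with arbitrary known offsets $o_e\in(-\infty,\infty]$, known features $x_e$ in the unit ball of $\mathbb R^k$, and unknown $\theta\in[-1,1]^k$.*

### 2.4 A constant loss takes log² K labels

**Corollary 2** (Supervision)**.** *Fix $S\ge2$ and let $\beta\in[1,2]^S$. For each source, the allocator chooses $n\ge1$ scores in advance and observes an independent acceptance label for each. With the expectation also taken over labels, the minimax loss is*
$$\Theta_S\Big(\big(1+\ln K/\sqrt n\big)^{(S-1)/2}\Big).$$

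## 3 Hedged trees and hidden runs

For upper bounds we assume that the candidate tree has more than $K$ non-root nodes, since otherwise the allocator takes all of them.

**Portfolios.** We approximate the *total* cost of the $n$ cheapest nodes. The minimizers of this objective are ancestor-closed, and its relative error does not depend on $t$.

**Lemma 1** (Portfolio)**.** *For a smooth family and $\varepsilon>0$, let $m=\lceil C(1+\delta/\varepsilon)^{k/2}\rceil$, with a suitable $C=C(A,k)$. For every candidate tree and $1\le n\le K$, there is a list of at most $m$ draft trees with $n$ nodes each such that, for every $(\theta,t)$, one of them has total cost at most $1+\varepsilon$ times that of the $n$ cheapest nodes.*

Set $\varepsilon=1/L$ and $q=\lfloor K/(2m)\rfloor$. The *hedged tree* $\mathcal H$ is the union of these lists over all powers of two $n\le q$. It is ancestor-closed and has at most $2mq\le K$ nodes.

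**Lemma 2** (Hedged tree)**.** *For every $(\theta,t)$ and $q\le n\le K$,*
$$V(\mathcal H)\ge\frac{K+1}{60\,m\,(n+1)}\,V_n^\star .$$

**Sampling.** The constant in Theorem 1 requires a distribution over trees in place of a list. For two sources and an $n$-node draft tree $U$, let $1+\xi_\beta(U)$ be the total cost of $U$ divided by that of the $n$ cheapest nodes. Assume that this denominator is positive, a condition that does not depend on $\beta$.

**Lemma 3** (Sharp portfolio)**.** *Fix $R>1$ and $\eta\in(0,1)$. There are $B$ and $K_0$ such that, for all $K\ge K_0$ and all such candidate trees and $n\le K$, some distribution $\pi$ on $n$-node draft trees satisfies*
$$\mathbb E_{U\sim\pi}X_\beta(U)\ge\frac{1-\eta}{\rho_0},\qquad X_\beta(U):=e^{-L\xi_\beta(U)}\,\mathbf 1[L\xi_\beta(U)\le B],$$
*for every allowed $\beta$.*

**Hidden runs.** Our minimax lower bounds all use a *head* of depth at most $D<K$ with leaves $v_1,\dots,v_m$. Below each leaf hangs a *run* of $K$ sure edges.

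**Lemma 4** (Hidden runs)**.** *Let $P_1,\dots,P_m$ come from feasible probabilities on such a tree, and put*
$$Q=\min_zP_z(v_z),\qquad W=\max_w\sum_z\frac{P_z(v_w)}{P_z(v_z)} .$$
*Every draft tree with at most $K$ nodes satisfies*
$$\frac1m\sum_z\frac{V_z(\mathcal T)}{V_z^\star}\le\frac{1}{K-D}\left(\frac{D+1}{Q}+\frac{KW}{m}\right).\tag{2}$$
*Hence every allocator that does not know $z$ has loss at least the reciprocal of the right side.*

## 4 Related work

**Limits of draft trees.** The closest work is Anonymous (2026), from which we take the allocation model, the power invariance, and the use of copy runs as hard instances. Kobus & Gündüz (2025) and Pankratov & Alistarh (2025) relate accepted length to entropy. Pan (2026) obtains a cross-entropy rate for a given drafter whose probabilities are bounded below. Those rates describe a specified drafter on a stochastic source, whereas we optimize over allocators under an unknown calibration.

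**Universal coding.** A cost of half a logarithm per parameter is classical in coding (Rissanen, 1984). The nearest analogue of Theorem 2 is the $\frac d2\log\log M$ term that Iri & Kosut (2017) obtain for dictionaries of size $M$ and $d$-parameter memoryless exponential families. Their analysis uses type classes of i.i.d. sequences, which an arbitrary candidate tree lacks. Our label bound uses the maximum-likelihood sum of Shtarkov (1987).

**Convex approximation.** The exponent in Lemma 1 is that of Dudley (1974) and Bronshteyn & Ivanov (1975), and our proof adapts their argument using the parametrization of Minty (1962). The same geometry gives $\varepsilon$-kernels, their extension to outliers, and regret-minimizing sets (Agarwal et al., 2004; 2008; 2017). Gupta et al. (2025) study portfolios for weighted sums of objectives. Lemma 3 samples from the adversary's prior, as in Thompson (1933). What we add is the reduction from expected tokens to scale-free, ancestor-closed portfolios, the matching draft-tree lower bounds, and the leading constant.

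## 5 Conclusion

For smooth, rich calibration families, the order of the worst-case single-round loss is set by the number of unknown parameters other than a common power. For two sources with a bounded exponent ratio, hedging reduces a polynomial loss to $(1+o(1))\operatorname{arccosh}(R)\sqrt{\ln K/2\pi}$. Any further improvement requires information about the exponents.

**Limitations.** The bounds are worst-case and asymptotic, and do not predict gains at deployed budgets. The lower bounds use runs of length $K$, which depth-capped proposers exclude. We assume that the family contains the true probabilities, and we do not analyze whole generations. Corollary 1(c) needs bounded features, so it does not directly cover the CalTree-LR model of Anonymous (2026). The leading constant is proved only for two sources and randomized allocators, by an existence argument.

## A Proofs

**Conventions.** A *splitter* with $m$ leaves is a binary tree whose $m$ leaves all have depth $\lceil\log_2m\rceil$ and whose edges all have the same type. Under any parameter, its leaves have equal cost. It is feasible when its edges have probability at most $1/2$.

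**Lemma 1.** We may take $t=1$. Let $f_U(\theta)$ be the total cost of a set $U$. It is a sum of functions $\ell_\phi$, so it satisfies the same smoothness inequalities. By Grönwall's inequality, $f_U(\theta)\le\Gamma f_U(\theta')$ for all $\theta,\theta'$, where $\Gamma=e^{2A\sqrt k}$.

Let $U_\theta$ be the best-first tree with $n$ nodes, and let $h=f_{U_0}(0)$. If $h=0$, then $U_0$ has cost zero everywhere and suffices. Otherwise, optimality gives $h/\Gamma\le f_{U_\theta}(\theta)\le\Gamma h$. The gradient and Hessian of each $f_{U_\theta}$ are therefore bounded in norm everywhere by $G=A\Gamma^2h$.

Write $g_\theta=\nabla f_{U_\theta}(\theta)$ and $\Delta=\theta-\theta'$. Optimality of $U_{\theta'}$ at $\theta'$, followed by Taylor's theorem, gives
$$\begin{aligned}f_{U_{\theta'}}(\theta)-f_{U_\theta}(\theta)&\le\big[f_{U_{\theta'}}(\theta)-f_{U_{\theta'}}(\theta')\big]+\big[f_{U_\theta}(\theta')-f_{U_\theta}(\theta)\big]\\&\le(g_{\theta'}-g_\theta)\cdot\Delta+G|\Delta|^2 .\end{aligned}$$
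Define $y_\theta=2\theta/\delta-g_\theta/G\in[-3,3]^k$. Expanding the square and using $\delta\le1$,
$$|y_\theta-y_{\theta'}|^2\ge\frac4{\delta G}\Big[(g_{\theta'}-g_\theta)\cdot\Delta+G|\Delta|^2\Big].$$
The relative excess cost of $U_{\theta'}$ at $\theta$ is thus at most $\frac14\delta A\Gamma^3|y_\theta-y_{\theta'}|^2$.

Partition $[-3,3]^k$ into $O_{A,k}((1+\delta/\varepsilon)^{k/2})$ cells of diameter at most $2\sqrt{\varepsilon/(\delta A\Gamma^3)}$. For each cell that contains some $y_{\theta'}$, list one corresponding $U_{\theta'}$. □

**Lemma 2.** Let $c_1\le c_2\le\cdots$ be the true costs of the non-root nodes. Let $N(s)$ count those among the $q$ cheapest that have probability at least $s$. Fix $s\in[1/K,1]$ with $N(s)\ge1$, and choose a power of two $j\in(N(s)/2,N(s)]$. Then $c_j\le\ln(1/s)\le L$.

By Lemma 1, $\mathcal H$ contains $j$ nodes whose sorted costs $a_i\ge c_i$ satisfy
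$$\sum_{i\le j}(a_i-c_i)\le\varepsilon jc_j\le j.$$
At least half of them have $a_i\le c_i+2$. So $\mathcal H$ has at least $N(s)/4$ nodes of probability at least $e^{-2}s$. Integrating over $s$,
$$\sum_{u\in\mathcal H}P(u)\ge\frac1{4e^2}\int_{1/K}^1N(s)\,ds\ge\frac1{30}\Big(V_q^\star-1-\frac qK\Big).$$
Hence $V(\mathcal H)\ge V_q^\star/30$.

The quantity $V_n^\star/(n+1)$ is an average of the first $n+1$ terms of a nonincreasing sequence, so $V_q^\star\ge\frac{q+1}{n+1}V_n^\star$. Finally, $q+1\ge(K+1)/(2m)$. □

**Lemma 3.** The quantity $\xi_\beta$ is unchanged by scaling $\beta$, so take $\beta=b(\sigma)$ and index by $\sigma$. Let $U_\sigma$ be the best-first tree with $n$ nodes. Sum $-\ln r_e$ over the root paths of all its nodes, separately for each source. The resulting vector is $h\,c(\gamma)$ for some $h>0$ and $\gamma\in[0,\lambda]$. Set $y=(\sigma+\gamma)/2\in[0,\lambda]$.

*Two parameters.* Use primes for a second parameter $\sigma'$, and let $\xi=\xi_\sigma(U_{\sigma'})\ge0$ and $\xi'=\xi_{\sigma'}(U_\sigma)\ge0$. By (1), the factors $h$ and $h'$ cancel in
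$$(1+\xi)(1+\xi')=\frac{\cosh(\sigma-\gamma')\cosh(\sigma'-\gamma)}{\cosh(\sigma-\gamma)\cosh(\sigma'-\gamma')}.$$
The denominator is at least one. The numerator minus the denominator equals
$$\tfrac12\big[\cosh(2y-2y')-\cosh(\sigma-\sigma'-\gamma+\gamma')\big]\le\sinh^2(y-y').$$
Therefore
$$\xi+\xi'\le\sinh^2(y-y').\tag{3}$$

*A Gaussian minorant.* Let $f(v)=e^{-v^2}\mathbf 1[|v|\le H]$, with $H$ so large that $(\int f)^2\ge(1-\eta/4)\pi$. Set $B=4H^2$ and $Y=y\sqrt{(1+\eta)L}$. If $|Y-Y'|\le2H$ and $K$ is large in terms of $\eta$ and $H$, then (3) gives
$$L(\xi+\xi')\le(Y-Y')^2\le B.$$
Both indicators in $X_\sigma(U_{\sigma'})$ and $X_{\sigma'}(U_\sigma)$ then equal one. By the AM–GM inequality, the mean of these two payoffs is at least $e^{-(Y-Y')^2/2}$. Since
$$e^{-(Y-Y')^2/2}=\sqrt{2/\pi}\int e^{-(Y-v)^2}e^{-(Y'-v)^2}\,dv,$$
we obtain
$$\frac{X_\sigma(U_{\sigma'})+X_{\sigma'}(U_\sigma)}2\ge\sqrt{\frac2\pi}\int f(Y-v)f(Y'-v)\,dv.\tag{4}$$
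This also holds when $|Y-Y'|>2H$, because the right side is then zero.

*Averaging.* Draw $\sigma,\sigma'$ independently from any finitely supported prior. The function $F(v)=\mathbb Ef(Y-v)$ has integral $\int f$ and vanishes outside an interval of length $\lambda\sqrt{(1+\eta)L}+2H$. By symmetry, (4), and Cauchy–Schwarz,
$$\mathbb EX_\sigma(U_{\sigma'})\ge\sqrt{\frac2\pi}\int F^2\ge\frac{(1-\eta/4)\sqrt{2\pi}}{\lambda\sqrt{(1+\eta)L}+2H}\ge\frac{1-\eta}{\rho_0}$$
for $K\ge K_0(R,\eta)$.

There are finitely many $n$-node draft trees. By von Neumann's minimax theorem, for each finite set of values of $\sigma$, some distribution on these trees attains the bound at all of them. The constraints define closed subsets of a compact simplex, so one distribution attains it for every $\sigma$. □

**Lemma 4.** The path to $v_z$ together with $K-D$ nodes of its run gives $V_z^\star\ge(K-D)P_z(v_z)$. By feasibility, the probabilities at any one depth sum to at most one. If $\mathcal T$ has $n_w$ nodes in run $w$, then
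$$V_z(\mathcal T)\le D+1+\sum_wn_wP_z(v_w).$$
Divide, average over $z$, and use $\sum_wn_w\le K$ to obtain (2). For a randomized allocator, take expectations in (2) and choose the worst $z$. □

**Proposition 1.** By symmetry assume $\alpha_0\le\alpha_1$, and let $\beta=(R,1)$. Give the root one child from source $0$ with score $r_0=K^{-1/R}/2$ and one from source $1$ with score $r_1=r_0/2$. Attach a run with scores $1$ to each. These probabilities are feasible. Since $r_0^{\alpha_0}>r_1^{\alpha_1}$, best-first spends its budget on the first branch and obtains $1+Kr_0^R\le2$. The second branch yields at least $Kr_1=K^{1-1/R}/4$. □

**Theorem 1.** *Lower bound.* Let $m=\lceil L\rceil$, $a=L-\sqrt L$, and $\sigma_z=\lambda z/m$ for $1\le z\le m$. Start with a splitter whose edges come from source $0$ with score $1/2$. Below its leaf $w$, attach a path of two edges, one from each source, whose negative log-scores are the coordinates of $a\,c(\sigma_w)$. This path ends at $v_w$, and the runs have scores $1$.

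Each $\beta=b(\sigma_z)$ is feasible because its coordinates lie in $[1,R]$. By (1), the cost of $v_w$ under it is $a\cosh(\sigma_z-\sigma_w)$ plus a splitter cost of $O_R(\ln L)$ that does not depend on $w$. Hence $D=O(\ln L)$ and $KQ\ge e^{\sqrt L-O_R(\ln L)}$. Using $\cosh x\ge1+x^2/2$,
$$W\le\sum_{j\in\mathbb Z}e^{-a(\lambda j/m)^2/2}\le1+\frac m\lambda\sqrt{\frac{2\pi}a}.$$
The right side of (2) is therefore at most $(1+o(1))/\rho_0$.

*Upper bound.* Fix $\eta\in(0,1)$. The two-source model is the smooth one-parameter family $\beta=t(1,R^\theta)$ with $\delta=1$, so its hedged tree has $m=\Theta_R(\sqrt L)$. For a fixed integer $M$, put $n=\lfloor K/M\rfloor$. For large $K$ we have $n\ge q$, and Lemma 2 gives $V(\mathcal H)\ge MV_n^\star/(120m)$. Choose $M=M(R,\eta)$ so large that
$$\eta\,V(\mathcal H)\ge2V_n^\star/\rho_0.\tag{5}$$

If the $n$ cheapest nodes have cost zero, return them. Their value is $n+1\ge(K+1)/M$, so the loss is at most $M\le\rho_0$ for large $K$. Otherwise, return $\mathcal H$ with probability $\eta$. With the remaining probability, return the union $\mathcal U$ of $M$ independent trees $U_1,\dots,U_M$ drawn as in Lemma 3.

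Fix $\beta$, and let $c_n$ be the $n$th smallest cost. Then
$$V^\star\le V_n^\star+Ke^{-c_n}.\tag{6}$$
If $c_n>L$, then $V^\star\le2V_n^\star$ and (5) suffices. Suppose that $c_n\le L$. The average cost in $U_j$ is at most $(1+\xi_\beta(U_j))c_n$, so Jensen's inequality gives
$$V(\mathcal U)\ge ne^{-c_n}\max_jX_\beta(U_j).$$

Let $\nu=\Pr[X_\beta(U_1)>0]$. If $\nu\le\eta/M$, summing over the events that exactly one sample is nonzero gives
$$\mathbb E\max_jX_\beta(U_j)\ge M(1-\nu)^{M-1}\,\mathbb EX_\beta(U_1)\ge(1-\eta)^2M/\rho_0 .$$
If $\nu>\eta/M$, the same expectation is at least the constant $e^{-B}\eta/M$, which exceeds $M/\rho_0$ for large $K$.

Since $Mn\ge(1-\eta)K$ for large $K$, combining these bounds with (5) and (6) yields
$$\mathbb EV(\mathcal T)\ge\frac{2V_n^\star+(1-\eta)^4Ke^{-c_n}}{\rho_0}\ge\frac{(1-\eta)^4\,V^\star}{\rho_0}.$$
Every threshold on $K$ depends only on $R$ and $\eta$. Let $K\to\infty$ and then $\eta\to0$. □

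**Proposition 2.** *Lower bound.* Let $J=\lceil\log_2K\rceil$, and take as head the complete binary search tree with leaves $1,\dots,m=2^J$. Consider the node that separates leaves $\le j$ from leaves $>j$. Its left edge comes from source $0$ with negative log-score $a^{-(j+1/2)}$, and its right edge from source $1$ with negative log-score $a^{j+1/2}$.

Under $\beta=(a^z,a^{-z})$, these edges cost $x=a^{z-j-1/2}$ and $1/x$. They are feasible because
$$e^{-x}+e^{-1/x}\le\frac1{1+x}+\frac x{1+x}=1.$$
As $a\to\infty$, we have $P_z(v_w)\to\mathbf 1[z=w]$, so $Q,W\to1$. Lemma 4 gives $\rho_2(K,\infty)\ge(K-J)/(J+2)$.

*Upper bound.* Rank each edge by score among its siblings from the same source. By feasibility, an edge of rank $i$ has probability at most $1/i$. For $K\ge32$, let $d=\lfloor(\log_2K)/5\rfloor$. Let $\mathcal T$ contain the nodes of depth at most $d$ whose ranks along the root path have product at most $d$. Then
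$$|\mathcal T|\le\sum_{j=1}^dd^2\Big(2\sum_{i\ge1}i^{-2}\Big)^j\le d^34^d\le K.$$
A node outside $\mathcal T$ either has probability below $1/d$ or has $d$ ancestors in $\mathcal T$. In both cases its probability is at most $V(\mathcal T)/d$. Thus $V^\star\le(1+K/d)V(\mathcal T)$. □

**Theorem 2.** The upper bound is Lemma 2 with $n=K$. For the lower bound we prove an averaged statement:

$(\ast)$ *There are a binary candidate tree and finitely many feasible $\theta\in[-\delta,\delta]^k$, with $t=1$, over which every draft tree with at most $K$ nodes has average $V/V^\star$ at most $O((1+\delta L)^{-k/2})$.*

This is trivial if $\delta L<1$ or $K$ is bounded, so assume otherwise. All constants below depend only on the family.

*Coordinates.* Choose types $\phi_0,\dots,\phi_k$ whose vectors in condition 3 are independent. By smoothness their costs are positive everywhere. Define
$$\psi(\theta)=\big(\ell_{\phi_i}(\theta)/\ell_{\phi_0}(\theta)\big)_{i=1}^k .$$
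If $D\psi(0)v=0$, then $\partial_v\ell_{\phi_i}(0)=\alpha\ell_{\phi_i}(0)$ for one $\alpha$ and all $i$, and independence forces $v=0$. By the inverse function theorem, $\psi$ has a Lipschitz inverse near $\psi(0)$. So for a small constant $\kappa\in(0,1]$, each $\zeta\in[0,1]^k$ has a parameter $\theta_\zeta\in[-\delta,\delta]^k$ with
$$\psi(\theta_\zeta)=\psi(0)+\kappa\delta\zeta,$$
at which the type in condition 2 still costs at least $\ln2$.

*The tree.* Let $N=\lceil\sqrt{\delta L}\,\rceil$, and index parameters and leaves by the $m=N^k$ points of $\{0,1/N,\dots,(N-1)/N\}^k$. Build a splitter from the type in condition 2. For a number $a$ chosen below, attach to its leaf $\omega$ a path ending at $v_\omega$ that consists of

- $\lceil a(1-\omega_i)\rceil$ edges of type $\phi_i$, for each $i\ge1$, and
- $\lceil a\,\psi(0)\cdot\omega+a\kappa\delta|\omega|^2/2\rceil$ edges of type $\phi_0$.

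The runs use the sure type. Every $\theta_\zeta$ is feasible, and under it this path costs
$$\ell_{\phi_0}(\theta_\zeta)\Big[a\sum_i\big(\psi_i(0)+\kappa\delta(\zeta_i-\zeta_i^2/2)\big)+\frac{a\kappa\delta}2|\zeta-\omega|^2+O(1)\Big].$$
Take $a$ to be a small constant times $L$, so that the cost at $\omega=\zeta$ is at most $L/4+O(1)$. Then $D=O(L)$ and $Q\ge K^{-1/4}L^{-O(1)}$.

Since $N^2\le4\delta L$, the cost of $v_\omega$ exceeds that of $v_\zeta$ by at least $c|N(\zeta-\omega)|^2-O(1)$, for a constant $c>0$. Summing over the integer lattice gives $W=O(1)$. The right side of (2) is $O(1/m)$, which proves $(\ast)$. □

**Corollary 1.** (a) Use $\ell_{(s,r)}(\theta)=a^{\theta_s}\ln(1/r)$, with $\theta_0=0$ and a fixed $a>1$. This family is smooth. With $a=R$ it contains every allowed $\beta$, and with $a=\sqrt R$ it contains only allowed $\beta$.

(b) The costs are affine in $\theta$ and satisfy $|\nabla\ell|\le\ell$.

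In both cases, the source or group $0$ supplies a sure type ($r=1$) and a branching type with zero gradient ($r=1/4$). Each other source or group supplies a nonzero gradient along its own coordinate. The families are therefore rich.

(c) Here $\nabla\ell=-(1-p)x$ and $\nabla^2\ell=p(1-p)xx^\top$, and $1-p\le-\ln p=\ell$. The offset $\infty$ gives a sure type, and $(o,x)=(-1,0)$ gives a branching type with zero gradient. Offset $0$ with the coordinate vectors as features completes the span.

In all three cases, apply Theorem 2 with $\delta=1$. □

**Corollary 2.** *Upper bound.* Request all labels at score $1/2$. Clip each source's empirical acceptance rate to $[1/4,1/2]$, and let $\hat\beta_s$ be its negative binary logarithm. By Chebyshev's inequality and a union bound, with probability at least $3/4$ all rates are within $\sqrt{S/n}$ of their means. In that event $|\ln(\beta_s/\hat\beta_s)|\le6\sqrt{S/n}$ for all $s$.

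Relative to the scores $r_e^{\hat\beta_{s(e)}}$, the true exponents then have the form $t\,4^{\theta_s}$, with $\theta_0=0$ and $|\theta_s|\le\delta:=\min(1,9\sqrt{S/n})$. Return the hedged tree for this family and apply Lemma 2.

*Lower bound.* Apply $(\ast)$ to the family $\beta_s=2^{(1+\theta_s)/2}$, with $\theta_0=0$ and $\delta=n^{-1/2}$. Each $\beta_s$ ranges over an interval $I\subseteq[1,2]$ of length at most $\delta$. Condition on the allocator's randomness.

A label with success probability $r^\beta=e^{-y}<1$ has Fisher information $y^2/(\beta^2(e^y-1))\le1$ about $\beta$, and a label with $r=1$ has none. Let $\mu_\beta$ be the law of one source's $n$ labels $Z$. By Cauchy–Schwarz,
$$\sum_Z\max_{\beta\in I}\mu_\beta(Z)\le1+\int_I\sum_Z|\partial_\beta\mu_\beta(Z)|\,d\beta\le1+\delta\sqrt n=2.$$
Labels from different sources are independent, so their joint law $\mu_z$ under the $z$th parameter of $(\ast)$ satisfies $\sum_Z\max_z\mu_z(Z)\le2^S$. If the allocator returns $\mathcal T_Z$ on labels $Z$, then
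$$\frac1m\sum_z\sum_Z\mu_z(Z)\frac{V_z(\mathcal T_Z)}{V_z^\star}\le2^S\max_{\mathcal T}\frac1m\sum_z\frac{V_z(\mathcal T)}{V_z^\star}=O_S\big((1+L/\sqrt n)^{-(S-1)/2}\big).$$
Average over the allocator's randomness and choose the worst $z$. □
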